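# A Short Dual Analysis of an Aggregation and Math Programming Heuristic for General Vehicle Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen and van Ryzin (1997a) studied a general class of vehicle routing problems with boundedly many customers per tour and with monotone feasibility constraints and costs. They showed that the optimal cost per customer converges (a.s.) to a limit of linear program values, and that a heuristic based on customer aggregation is asymptotically ε-optimal. We give a short proof of this theorem for stationary ergodic customer sequences whose attributes have a conditional density given the location. The proof takes optimal dual prices for the upper bound program, makes them monotone, and shifts them to obtain feasible prices for the lower bound program. The loss from the shift telescopes. The continuity assumptions of the original theorem are not needed: convergence holds for every conditional density, and the $O(h)$ error bound for grid size $h$ holds for every bounded one.

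(*Vehicle Routing; Linear Programming; Duality; Probabilistic Analysis; Heuristics*)

## Introduction and Overview

Aggregation reduces a large vehicle routing problem (VRP) to a covering program of fixed size. Locations and attributes, such as loads and time windows, are rounded to a grid, and customers that become identical are treated as one type. Federgruen and van Ryzin (1997a), henceforth FvR, analyzed this approach for a broad class of VRPs, allowing attributes to depend on location. Their work builds on a similar analysis of bin packing (Federgruen and van Ryzin 1997b). It also extends the result of Bramel and Simchi-Levi (1997) that the set covering relaxation of the time window VRP is asymptotically tight.

Optimistic and pessimistic rounding give two linear programs whose values bracket the asymptotic optimal cost. The substance of FvR's main result, their Theorem 4, is that the bracket closes as the grid size $h$ tends to zero. Their proof compares the right-hand sides of the two programs, through a separate estimate of the $l_1$ distance between the rounded distributions. This is where they require the density to be almost surely continuous, or Lipschitz for the $O(h)$ rate. When feasibility depends on travel times, they introduce a third program and a third distribution. The existence of the limit comes from Kingman's subadditive ergodic theorem.

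In this paper we compare dual prices instead. To see why this helps, suppose that customers differ only in a load with density at most $F$, and that tours cost at most $C$. The dual prices of the grid loads can be taken to satisfy $0\le p_0\le p_1\le\cdots\le C$. Rounding a load up rather than down changes its price from $p_i$ to $p_{i+1}$. The expected change is therefore at most
$$\sum_i Fh\,(p_{i+1}-p_i)\le CFh,$$
however irregular the density may be. The same cancellation proves the general theorem. It needs no comparison of distributions, no third program and no subadditive ergodic theory.

Several ingredients are borrowed. The bracket (Lemma 1) and the idea of paying for longer legs with shorter service times (used in Lemma 2) are due to FvR, and we prove both in the form needed. Price functions for stochastic bin packing go back to Lueker (1983) and Rhee and Talagrand (1989). The ordering of optimal prices by item size is familiar in column generation; see Ben Amor et al. (2006) and Gschwind and Irnich (2016). The cancellation is the one that shows a monotone function to be Riemann integrable, and it has a primal counterpart in the linear grouping of Fernandez de la Vega and Lueker (1981). Our contribution is to combine these ideas into the gap estimate of Lemma 3.

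In §1 we describe the problem class. In §2 we define the bounding programs and state the theorem, which is proved in §3. In §4 we let the grid size depend on the number of customers.

## 1. The Class of Routing Problems

### 1.1. Tours and Their Properties

A customer is a pair $(x,w)$, with location $x\in[0,1]^2$ and attribute vector $w\in Q=[0,1]^r$. Vectors are ordered componentwise, and $e=(1,\dots,1)$. Travel distances are given by a pseudo-metric $d$. A tour $\tau$ is an ordered list of $|\tau|$ customers $(x_k,w_k)$. It begins and ends at the depot $x_0=x_{|\tau|+1}$.

The analysis replaces $d$ by other nonnegative distance functions $\rho$, which need not be metrics. For each $\rho$, the model specifies the feasible tours and their costs $c_\rho(\tau)$. Locations affect these only through the distances between stops. We use the following form of FvR's consistency properties. They are needed only for distance functions bounded by the function $\bar d$ of §2.1, and the constants do not depend on the distance function or the grid.

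**P1.** *Every tour with one customer is feasible.*

**P2.** *Deleting customer $k$ from a $\rho$-feasible tour preserves feasibility and does not raise the cost, provided $\rho(x_{k-1},x_{k+1})\le\rho(x_{k-1},x_k)+\rho(x_k,x_{k+1})$.*

**P3.** *A feasible tour has at most $M$ customers.*

**P4.** *Lowering attributes preserves feasibility.*

**P5.** *Lowering the distance function preserves feasibility.*

**P6.** *Either feasibility does not depend on distances, or one attribute is a service time and the following holds for a velocity $\nu>0$. If $\tau$ is $\rho$-feasible, $\rho'\le\rho+t$, and all service times in $\tau$ are at least $t/\nu$, then lowering each of them by $t/\nu$ gives a $\rho'$-feasible tour.*

**P7.** *Costs lie in $[0,C]$ and are nondecreasing in the attributes. They are also nondecreasing and Lipschitz in the leg lengths: if $\tau$ is $\rho'$-feasible and $\rho\le\rho'\le\rho+t$, then*
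$$c_\rho(\tau)\le c_{\rho'}(\tau)\le c_\rho(\tau)+K(|\tau|+1)t.$$

Let $c^*(S)$ be the least cost, under $d$, of serving a set $S$ of customers by feasible tours.

Properties P1 and P3 are stated in the form that FvR deduce from their list. The proviso in P2 is automatic for $d$. We have made two conventions explicit: costs are nonnegative, and deletion does not raise them. FvR rely on both when they identify the VRP with a covering program, in their equation (1).

### 1.2. Probabilistic Assumptions

Let $S^{(n)}$ consist of the first $n$ terms of a stationary ergodic sequence of customers, for instance an i.i.d. sequence. Let $(X,W)$ denote a customer with the common distribution $\mu$. We assume that $W$ has a conditional density $f(w\mid x)$ given $X=x$. The distribution of $X$ is arbitrary.

FvR mention only stationarity, but their use of the strong law presupposes ergodicity. It cannot simply be omitted: if all customers are copies of one random customer, the limiting cost is in general random.

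## 2. The Bounding Programs and the Main Theorem

### 2.1. Discretization

Throughout, $h=1/I$ for a positive integer $I$. Partition the unit square into $I^2$ subsquares of side $h$. As in FvR's equation (9), each subsquare has $d$-diameter at most $ah$ for a constant $a$; this holds for every norm. Let $\underline d(x,y)$ be the infimum of $d$ between the subsquares containing $x$ and $y$, and put $\bar d=\underline d+2ah$. Then
$$\underline d\le d\le\bar d=\underline d+2ah. \tag{1}$$

A *type* $i$ consists of a subsquare $S_i$ and a grid point $g_i\in\{0,h,\dots,1\}^r$. There are $N=I^2(I+1)^r$ types. A list of types is a *lower tour* if it is feasible under $\underline d$, and an *upper tour* if it is feasible under $\bar d$. By P3 there are finitely many of each.

Let $\underline A$ and $\bar A$ be the matrices whose columns count the types in the lower and upper tours. Let $\underline c$ and $\bar c$ be the corresponding costs under $\underline d$ and $\bar d$. For $z\ge0$ define
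$$\underline c^{LP}(z)=\min\{\underline c^Ty:\underline Ay\ge z,\ y\ge0\},\qquad \bar c^{LP}(z)=\min\{\bar c^Ty:\bar Ay\ge z,\ y\ge0\}.$$

Rounding attributes down to the grid assigns a type to each customer. Let $\underline z^{(n)}$ count these types in $S^{(n)}$, and let $\underline\pi(h)$ be their distribution under $\mu$. Define $\bar z^{(n)}$ and $\bar\pi(h)$ in the same way by rounding up. Put
$$L(h)=\underline c^{LP}(\underline\pi(h)),\qquad U(h)=\bar c^{LP}(\bar\pi(h)).$$

### 2.2. The Heuristic and Its Performance

FvR's *math programming (MP) heuristic* finds a basic optimal solution $y$ of the program $\bar c^{LP}(\bar z^{(n)})$ and uses $\lceil y_j\rceil$ copies of upper tour $j$. Its value is $c_{MP}(S^{(n)})=\sum_j\bar c_j\lceil y_j\rceil$.

**THEOREM 1.** *Assume P1–P7, a stationary ergodic customer sequence, and a conditional density $f(w\mid x)$.*

(a) *The limit $\gamma(\mu)=\lim_{h\to0}L(h)$ exists, and $c^*(S^{(n)})/n\to\gamma(\mu)$ (a.s.).*

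(b) *For every $\epsilon>0$ and every sufficiently small fixed $h$,*
$$\lim_{n\to\infty}\frac{c_{MP}(S^{(n)})-c^*(S^{(n)})}{n}\le\epsilon\quad\text{(a.s.)}.$$
*If $\gamma(\mu)>0$, the same holds for the relative error.*

(c) *If $f$ is bounded, then $L(h)\le\gamma(\mu)\le U(h)\le L(h)+O(h)$.*

This contains FvR's Theorem 4. There, (a) and (b) require in addition that the discontinuities of $f$ in $w$ have $\mu$-measure zero, and (c) that $f$ be Lipschitz in $w$ on the interior of $Q$.

## 3. Analysis of the Bounding Programs

We use two standard facts about a feasible, bounded linear program $\min\{c^Ty:Ay\ge z,\ y\ge0\}$ with $N$ rows. A basic optimal solution has at most $N$ positive components, and the optimal value equals
$$\max\{u^Tz:\ u\ge0,\ A^Tu\le c\}. \tag{2}$$
We also use Birkhoff's ergodic theorem: along a stationary ergodic sequence, the frequency of a measurable set converges (a.s.) to its probability.

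In both of our programs, the one-customer tours force every feasible price vector $u$ in (2) into $[0,C]^N$. Hence both values are positively homogeneous in $z$ and are $C$-Lipschitz in the $l_1$ norm.

### 3.1. Bracketing the Optimal Cost

**LEMMA 1.** *For each $h$, almost surely,*
$$L(h)\le\liminf_n\frac{c^*(S^{(n)})}{n}\le\limsup_n\frac{c^*(S^{(n)})}{n}\le\lim_n\frac{c_{MP}(S^{(n)})}{n}=U(h).$$

PROOF. By (1), P4, P5 and P7, rounding down turns each $d$-feasible tour into a lower tour of no greater cost.

In the other direction, the tours chosen by the heuristic contain a slot for every customer, of that customer's rounded-up type. Insert the customers and fill the spare slots with fictitious ones. By the same properties, these tours are $d$-feasible at no greater cost, and P2 removes the fictitious customers. Thus
$$\underline c^{LP}(\underline z^{(n)})\le c^*(S^{(n)})\le c_{MP}(S^{(n)}).$$
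Since at most $N$ variables are rounded,
$$\bar c^{LP}(\bar z^{(n)})\le c_{MP}(S^{(n)})\le\bar c^{LP}(\bar z^{(n)})+CN. \tag{3}$$
Divide by $n$. The ergodic theorem gives $\underline z^{(n)}/n\to\underline\pi(h)$ and $\bar z^{(n)}/n\to\bar\pi(h)$ (a.s.), so the result follows from homogeneity and continuity. □

### 3.2. Turning a Lower Tour into an Upper Tour

Put $b=2a(M+2)$. Let $\kappa=\lceil b/\nu\rceil$, or $\kappa=0$ if feasibility does not depend on distances. Neither constant depends on $h$.

**LEMMA 2.** *Let $\tau'$ be a nonempty list of types obtained from a lower tour $\tau$ by deleting some customers and lowering every attribute of the others by at least $\kappa h$. Then $\tau'$ is an upper tour, and*
$$\bar c(\tau')\le\underline c(\tau)+2Kbh\,|\tau'|.$$

PROOF. Since $\underline d$ may violate the triangle inequality, we first shorten it. Place each customer of $\tau$ at a point of its subsquare. Let $\rho(x,y)$ be the least $\underline d$-length of a path from $x$ to $y$ whose intermediate points, if any, are among these locations. Then $\rho\le\underline d$, and $\rho$ satisfies the triangle inequality through every customer of $\tau$. A shortest path needs at most $M+1$ legs, so (1) and the triangle inequality for $d$ give
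$$\bar d\le d+2ah\le\rho+2a(M+1)h+2ah=\rho+bh.$$

By P5, P2, P4 and P7, we may pass from $\underline d$ to $\rho$, delete the customers, and lower the attributes, all without losing feasibility or raising the cost. Hence $c_\rho(\tau')\le\underline c(\tau)$. Now apply P6, with $t=bh$, to the tour left after the deletions. Together with P4, it shows that $\tau'$ is $\bar d$-feasible. Finally, P7 gives $\bar c(\tau')\le c_\rho(\tau')+K(|\tau'|+1)bh$, and $|\tau'|+1\le2|\tau'|$. □

### 3.3. Shifting the Dual Prices

**LEMMA 3.** *For every $h$ and every $F>0$,*
$$U(h)-L(h)\le\big(2Kb+r(\kappa+1)CF\big)h+C\,P\{f(W\mid X)>F\}.$$

PROOF. Let $u$ be an optimal price vector for $U(h)$. For $x\in[0,1]^2$ and $w\in\mathbb R^r$ define
$$p(x,w)=\max\{u_j:\ x\in S_j,\ g_j\le w\},$$
with $\max\emptyset=0$. This function takes values in $[0,C]$ and is nondecreasing in $w$. Rounding $W$ up gives a grid point no larger than $W+he$, so
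$$U(h)=u^T\bar\pi(h)\le E\,p(X,W+he). \tag{4}$$

For each type $i$, take any $x\in S_i$ and set
$$v_i=\max\{p(x,g_i-\kappa he)-2Kbh,\ 0\}.$$
We claim that $v$ is a feasible price vector for the lower program. Given a lower tour $\tau$, delete its customers with $v_i=0$. If none remain, the constraint for $\tau$ holds because $\underline c(\tau)\ge0$. Otherwise, replace each remaining type $i$ by a type $j$ attaining the maximum in $p(x,g_i-\kappa he)$. Then $S_j=S_i$, $g_j\le g_i-\kappa he$ and $v_i=u_j-2Kbh$. Lemma 2 applies to the resulting list $\tau'$, so
$$\sum_{i\in\tau}v_i=\sum_{j\in\tau'}u_j-2Kbh|\tau'|\le\bar c(\tau')-2Kbh|\tau'|\le\underline c(\tau).$$
This proves the claim. Since $\kappa$ is an integer, rounding $W$ down does not change $p(X,W-\kappa he)$. Hence
$$L(h)\ge v^T\underline\pi(h)\ge E\,p(X,W-\kappa he)-2Kbh. \tag{5}$$

It remains to compare (4) with (5). Let $\Delta(x,w)=p(x,w+he)-p(x,w-\kappa he)$. By monotonicity, $0\le\Delta\le C$. For every $x$,
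$$\int_Q\Delta(x,w)\,dw=\int_{Q+he}p(x,w)\,dw-\int_{Q-\kappa he}p(x,w)\,dw\le r(\kappa+1)Ch.$$
Indeed, the integrals cancel on the overlap of the two cubes, and the rest of $Q+he$ is covered by $r$ slabs of volume $(\kappa+1)h$ each. Splitting the expectation according to whether $f\le F$ or $f>F$, we obtain
$$E\,\Delta(X,W)\le r(\kappa+1)CFh+C\,P\{f(W\mid X)>F\}.$$
Subtracting (5) from (4) completes the proof. □

PROOF OF THEOREM 1. The random variable $f(W\mid X)$ is finite (a.s.). Letting $h\to0$ and then $F\to\infty$ in Lemma 3 therefore gives $U(h)-L(h)\to0$.

Almost surely, Lemma 1 holds for all the countably many values of $h$ at once. On this event, $c^*(S^{(n)})/n$ converges to a number that lies in every interval $[L(h),U(h)]$. This number is the limit of both $L(h)$ and $U(h)$, and in particular it is not random. This proves (a).

The limit in (b) equals $U(h)-\gamma(\mu)$, which tends to zero with $h$. When $\gamma(\mu)>0$, dividing by $\gamma(\mu)$ gives the limiting relative error. For (c), take $F$ in Lemma 3 to be a bound on $f$, so that the last term vanishes. □

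## 4. Refining the Grid with the Number of Customers

For independent customers, the asymptotic optimality statement in FvR's Theorem 5 also follows for every conditional density.

**COROLLARY 1.** *Under the assumptions of Theorem 1, suppose that the customers are i.i.d. If the heuristic uses grid sizes $h_n\to0$ with $nh_n^{r+2}\to\infty$, then $c_{MP}(S^{(n)})/n\to\gamma(\mu)$ (a.s.).*

PROOF. The number of types is $N_n=o(n)$. Let $D_n=\|\bar z^{(n)}-n\bar\pi(h_n)\|_1$. By (3) and the Lipschitz property,
$$|c_{MP}(S^{(n)})-nU(h_n)|\le C(D_n+N_n).$$
As in the proof of FvR's Theorem 6, the Cauchy–Schwarz inequality gives
$$E\,D_n\le\sum_i\sqrt{n\bar\pi_i(h_n)}\le\sqrt{nN_n}=o(n).$$
McDiarmid's (1989) inequality states that if a function of $n$ independent variables changes by at most $\delta$ when one variable is changed, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(n\delta^2))$. It applies to $D_n$ with $\delta=2$. Taking $t=\epsilon n$ and using the Borel–Cantelli lemma gives $D_n/n\to0$ (a.s.). Finally, $U(h_n)\to\gamma(\mu)$. □

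The linear program solved here has $o(n)$ rows and, by P3, $o(n^M)$ columns, so its size is polynomial in $n$.
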